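# How Hard Are Function-Free Horn Clauses to Approximate When Negative Examples Omit Few Predicates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Jappy argued that the error of the best Horn program becomes much harder to approximate as its number of clauses grows. We determine the rate of this growth for the kind of sample they use. There are $n$ unary predicates, and each negative example omits at most $s$ of them, where $s$ is a fixed power of $\log n$. The learner competes with the best program of $k$ clauses and may itself use $n^j$ clauses, where $k\le j\le s$. We first give an algorithm with approximation ratio $2(e^2s/j)^k$, running in time polynomial in $n^j$ and the sample size. Our main result is a nearly matching lower bound. If $NP\not\subseteq QP$, then for every constant $\varepsilon>0$ and $j\le s/\log^\varepsilon n$, no quasi-polynomial time algorithm achieves the ratio $(s/(j\log^\varepsilon n))^k$. The ratio is thus exponential in $k$, with base $s/j$ up to an arbitrarily small power of $\log n$.

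## 1 Introduction and motivation

A system for Inductive Logic Programming (ILP) is seldom given data that a small Horn program fits exactly, so it has to look for a program whose error is close to the least possible. Nock and Jappy [16] studied this task for function-free Horn clauses. Their first theorem excludes every constant approximation ratio for $k\ge3$ clauses, unless $P=NP$. Their second excludes the ratio $n^{\log^d n}$ for $\log^{d+2}n$ clauses over $n$ predicates, unless $NP$ is contained in the class $QP$ of problems solvable in quasi-polynomial time. They conclude that the difficulty of approximation depends on the number of clauses.

This dependence cannot be measured while the learner is confined to $k$ clauses. Deciding whether the error can be zero is then NP-hard [18], so every ratio is out of reach. The question becomes quantitative when the learner may use more clauses than the program it competes with. The reductions of [16] do not address this case: the samples of their first theorem are easily fitted without error by $k+1$ clauses.

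The samples of [16] have a special form. All predicates are unary, and a negative example satisfies nearly all of them. It omits two predicates in the first reduction and polylogarithmically many in the second. We call $s$ the largest number of predicates omitted by a negative example. For polylogarithmic $s$, and under the hypothesis $NP\not\subseteq QP$ of [16], we show that the best ratio achievable in quasi-polynomial time with $n^j$ clauses lies between
$$\left(\frac{s}{j\log^{\varepsilon}n}\right)^{k}\qquad\text{and}\qquad 2\left(\frac{e^2s}{j}\right)^{k},$$
for every constant $\varepsilon>0$ and $k\le j\le s/\log^\varepsilon n$.

Over unary predicates a Horn program is a monotone DNF formula, and the closest earlier work uses that language. Blum and Singh [3] learn noise-free $k$-term DNF, for constant $k$, by DNF of polynomial size. Alekhnovich et al. [1] exclude DNF hypotheses of polynomial size, unless $NP=RP$, for targets with polynomially many terms. For targets with one or two terms, Khot and Saket [14] and Ghoshal and Saket [9] prove hardness of weak learning against a constant number of terms or halfspaces. For $k=1$ and unbounded $s$, the problem is closely related to Red-Blue Set Cover, whose published upper and lower bounds are far apart [4, 6]. We know of no earlier matching bounds on the ratio as a function of both numbers of clauses.

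Our lower bound rests on a new hardness result for hypergraphs (Theorem 3). Dinur et al. [5] proved a nearly optimal relation between edge size and the density of a vertex cover that is hard to find, but their bound on independent sets is too weak for our purpose. Khot and Saket [15] obtained the much smaller density $2^{-\log^{1-\gamma}n}$ for independent sets, but with covers containing about half the vertices. We need both strengths together. We also need a random cover that contains *each* vertex with small probability, so that $k$ independent covers have an error exponentially small in $k$.

Section 2 defines the problem. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 draws the consequences for learning. Logarithms are in base 2 unless indicated, and $[n]=\{1,\dots,n\}$.

## 2 An ILP approximation problem with extra clauses

As in [16], background knowledge is incorporated in the examples, hypotheses contain no constants, and inference is by $\theta$-subsumption. There are unary predicates $a_1,\dots,a_n$, with $n\ge2$, and a target predicate $q$. An example $x$ is a ground clause
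$$q(l_x)\leftarrow\bigwedge_{u\notin Z(x)}a_u(l_x).$$
We say that $x$ *omits* the set $Z(x)\subseteq[n]$.

A substitution into $x$ must send every variable to $l_x$. Hence a function-free clause that covers any example acts like $q(X)\leftarrow\bigwedge_{u\in T}a_u(X)$ for some $T\subseteq[n]$, and we identify it with $T$. The clause covers $x$ if and only if $T\cap Z(x)=\emptyset$. A program covers $x$ if one of its clauses does.

**Name:** $Opt(\text{Weighted-Approx}(k,K,s))$.

**Instance:** Examples $S^+\cup S^-$ as above, with positive integer weights $w(x)$, such that $|Z(x)|\le s$ for all $x\in S^-$.

**Feasible Solutions:** Programs of at most $K$ function-free Horn clauses.

**Cost Function:** The total weight of the misclassified examples.

**Definition 1.** *Let $c_k$ be the least cost of a program of at most $k$ clauses. An algorithm approximates the problem to within $\rho$ if it always returns a feasible solution of cost at most $\rho\,c_k$.*

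Positive examples and clause lengths are unrestricted. Taking $K=k$ gives the problem of [16] on these samples.

## 3 Result on approximation with extra clauses

Throw $i$ balls independently and uniformly into $s$ bins, and let $p(i,r)$ be the probability that $r$ given bins are all hit. In particular $p(i,0)=1$, and $p(0,r)=0$ for $r>0$.

**Theorem 1.** *Let $1\le k\le s\le n$ and $j\ge k$. Then $Opt(\text{Weighted-Approx}(k,2n^{j-1},s))$ is approximable to within*
$$\frac{1+j/s}{p(j,k)}$$
*in time polynomial in $n^j$ and the size of the sample. If $j\le s$, this ratio is at most $2(e^2s/j)^k$.*

For $j=k=1$ the algorithm is the usual threshold rounding for vertex cover [11]. As in [3], clauses are indexed by short lists of predicates. The new ingredient is a linear program into which every $k$-clause program embeds through $p$.

**Fact 1.** *Let $i\ge1$, $1\le r\le s$ and $\Delta=p(i-1,r-1)-p(i-1,r)$. Then:*

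1. $p(i,r)=p(i-1,r)+r\Delta/s$;
2. $0\le r\Delta\le1$;
3. $p(i-1,r-d)\ge p(i-1,r)+d\Delta$ *for every integer $0\le d\le r$.*

*Proof.* For (1), condition on the first ball. Next, $\Delta$ is the probability that $i-1$ balls miss bin 1 and hit bins $2,\dots,r$. So $r\Delta$ is the probability that exactly one of the first $r$ bins is missed, which gives (2). This description also shows that $\Delta$ does not increase with $r$, and (3) follows by telescoping. □

Every nonempty program covers the negative examples that omit nothing. We set these aside, and at the end return the better of our program and the empty one. It therefore suffices to compete with nonempty programs on the remaining sample.

For each remaining $x\in S^-$, list $Z(x)$ as $u_1(x),\dots,u_s(x)$, with repetitions if necessary. The linear program has a variable $y_x\ge0$ for each example, and a variable $\varphi_A\ge0$ for each sequence $A$ over $[n]$ of length $|A|\le j$. We write $Au$ for $A$ followed by $u$. The objective is to minimize $\sum_xw(x)y_x$, subject to $\varphi_\emptyset=1$ and
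$$\varphi_A\le\frac1s\Big(y_x+\sum_{b=1}^s\varphi_{Au_b(x)}\Big)\qquad(x\in S^-,\ |A|<j),\tag{1}$$
$$\varphi_A\le y_x\qquad(x\in S^+,\ A\in Z(x)^j).\tag{2}$$

**Proposition 1.** *If clauses $T_1,\dots,T_k$, not necessarily distinct, have cost $c$, then the linear program has value at most $c/p(j,k)$.*

*Proof.* Let $r(A)$ be the number of these $k$ clauses that contain no entry of $A$. Put $\varphi_A=p(j-|A|,r(A))$. Put $y_x=1$ if $x$ is misclassified and $y_x=0$ otherwise. We check (1) and (2); dividing all variables by $\varphi_\emptyset=p(j,k)$ then proves the claim.

In (2), $\varphi_A=0$ unless $r(A)=0$. In that case every clause meets $Z(x)$, so $y_x=1=\varphi_A$.

In (1), write $i=j-|A|$, $r=r(A)$ and $d_b=r-r(Au_b(x))$. If $r=0$, all the $\varphi$'s involved equal 1. Otherwise Fact 1 gives
$$\frac1s\sum_b\varphi_{Au_b(x)}\ \ge\ p(i-1,r)+\frac\Delta s\sum_bd_b\ =\ \varphi_A-\frac\Delta s\Big(r-\sum_bd_b\Big).$$
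If $x$ is well classified, every clause meets $Z(x)$, so $\sum_bd_b\ge r$ and (1) holds. If not, the subtracted term is at most $r\Delta/s\le1/s=y_x/s$. □

**Proposition 2.** *A feasible solution of value $v$ yields a program of fewer than $2n^{j-1}$ clauses and of cost at most $(1+j/s)v$.*

*Proof.* Let $\tau=s/(s+j)$, and call $A$ *alive* if $\varphi_A\ge1-|A|\tau/s$. The empty sequence is alive, and for $|A|=j$ the threshold equals $\tau$. For each alive $A$ with $|A|<j$, output the clause
$$T_A=\{u:\ Au\text{ is alive}\}.$$
There are at most $1+n+\dots+n^{j-1}<2n^{j-1}$ such clauses. We show that every example with $y_x<\tau$ is well classified, so that the cost is at most $v/\tau$.

Let $x$ be negative. By (1), every alive $A$ with $|A|<j$ has an alive extension $Au_b(x)$. So every $T_A$ meets $Z(x)$.

Let $x$ be positive, and take a longest alive sequence $A$ with entries in $Z(x)$. By (2), $|A|<j$. By maximality $T_A\cap Z(x)=\emptyset$, so $T_A$ covers $x$. □

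The two propositions give the first part of Theorem 1. For the second, consider the event that each of the $k$ bins receives exactly one ball:
$$p(j,k)\ \ge\ \frac{j!}{(j-k)!}\,s^{-k}\Big(1-\frac ks\Big)^{j-k}\ \ge\ \Big(\frac je\Big)^ks^{-k}e^{-k}.$$
Here we used $j!/(j-k)!\ge(j!)^{k/j}$ and, since $j\le s$, the bound $(1-k/s)^{j-k}\ge(1-k/s)^{s-k}\ge e^{-k}$. □

## 4 Result on samples with polylogarithmically many omissions

We now show that Theorem 1 is nearly optimal. All parameter functions are assumed to be computable in time polynomial in $n$, and inequalities on them need only hold for large $n$.

**Theorem 2.** *Let $a,\varepsilon>0$ be constants and $s=\lceil\log^an\rceil$. Let $k=k(n)$ and $j=j(n)$ satisfy $1\le k\le j\le s/\log^\varepsilon n$. If $NP\not\subseteq QP$, then $Opt(\text{Weighted-Approx}(k,n^j,s))$ is not approximable in quasi-polynomial time to within*
$$\Big(\frac{s}{j\log^\varepsilon n}\Big)^k.$$
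*This holds even with unit weights, and even if the clauses returned may contain negated body literals.*

We go through an intermediate result on hypergraphs. A *cover* is a set of vertices meeting every edge. Its complement is an *independent set*.

**Theorem 3.** *Let $a>0$ and $0<\gamma<1$ be constants, and let $(\log\log n)^2\le s(n)\le\log^an$. A deterministic quasi-polynomial time reduction maps each 3-CNF formula of large enough size $N$ to an integer $n$, with $N\le n\le2^{\log^{O(1)}N}$, and a hypergraph $H$. This hypergraph has at most $n$ vertices and edges of size at most $s=s(n)$, and it has the following properties.*

- *If the formula is satisfiable, there is a distribution on covers of $H$ under which each vertex has probability $O(\log\log n)/s$ of belonging to the cover.*
- *If it is not, every independent set of $H$ contains at most a fraction $2^{-\log^{1-\gamma}n}$ of the vertices.*

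The first property is optimal up to the factor $O(\log\log n)$, since every edge has a vertex of probability at least $1/s$.

In a *projection game*, a referee draws a pair of questions $(U,V)$. Two provers, each seeing one question, answer $\sigma\in\Sigma$ and $\sigma'\in\Sigma'$. They win if $\sigma'=\pi_{U,V}(\sigma)$. The *value* is their best winning probability. We use four known results.

**(R1)** [17] For some constant $\delta_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves a fraction at least $\delta_0$ of the edges monochromatic.

**(R2)** [19] For some absolute constant $\alpha>0$, if a projection game has value at most $1-\beta$, then its $t$-fold parallel repetition has value at most $2^{-\alpha\beta^2t}$.

**(R3)** [10, proof of Lemma 5.2] Given a projection game and $0<\vartheta<1/2$, take variables $\xi_{U,g}$ and $\xi_{V,f}$ over $\mathbb F_2$, for all $g:\Sigma\to\mathbb F_2$ and $f:\Sigma'\to\mathbb F_2$. Fold them, by identifying $\xi_{U,g+1}$ with $\xi_{U,g}+1$ and likewise for $V$. Draw $(U,V)$, uniform $f$ and $g$, and $\mu:\Sigma\to\mathbb F_2$ whose values are independently 1 with probability $\vartheta$. If an assignment satisfies
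$$\xi_{V,f}+\xi_{U,g}+\xi_{U,\,g+f\circ\pi_{U,V}+\mu}=0$$
with probability at least $3/4$, then the game has value at least $\vartheta$.

**(R4)** [2] Let $r\ge4$ be even, and let $Y$ be a sum of $r$-wise independent variables in $[0,1]$, with mean $m$. For $D>0$, we have $\Pr[|Y-m|\ge D]\le8\big((rm+r^2)/D^2\big)^{r/2}$.

*Proof of Theorem 3.* The construction has four steps. The randomized witness of Step 1 is an idea of Feige and Kilian [8], and powering as in Step 2 was used by Khot and Ponnuswami [13]. Step 3 is a version with lists of the Hadamard code tests of [12, 15]. Step 4 keeps the edges short, using a device akin to the partition systems of [7].

**Step 1: linear equations that all fail rarely.** Systems of equations are multisets of equations over $\mathbb F_2$. A system is *$\eta$-satisfiable* if, under some distribution on assignments, each of its equations fails with probability at most $\eta$. It is *$\beta$-far* if every assignment fails a fraction at least $\beta$ of the equations.

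**Fact 2.** *For every rational constant $0<\eta<1$, a polynomial-time reduction maps 3-CNF formulas to systems with one to three variables per equation. Satisfiable formulas give $\eta$-satisfiable systems, and the others give $1/5$-far systems.*

*Proof.* Start from (R1). The first prover receives an edge and answers one of the six proper colorings of its ends. The second receives one end and answers its color. In the negative case the value is at most $1-\delta_0/2$. By (R2), a constant number $u$ of repetitions brings it below $\vartheta=\eta/20$.

Form the system of (R3), with multiplicities proportional to probabilities. Delete the equations in which $\mu$ takes the value 1 more than $\eta6^u$ times. By Markov's inequality, this removes a fraction at most $1/20$. In the negative case, every assignment therefore fails a fraction at least $1/4-1/20=1/5$ of the remaining equations.

In the positive case, take a proper coloring and permute its colors uniformly at random, independently in each of the $u$ coordinates. The provers always win, and the answer $\sigma_U$ to any fixed $U$ is uniform among the $6^u$ possibilities. Set $\xi_{U,g}=g(\sigma_U)$ and $\xi_{V,f}=f(\sigma'_V)$. An equation fails exactly when $\mu(\sigma_U)=1$, which has probability at most $\eta$. □

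**Step 2: powering.** Introduce a coordinate $\xi_0=1$ and write each equation $e$ as $L_e(\xi)=0$, where $L_e$ is a linear form with at most four terms. The unknowns of the *$c$-th power* are the entries of a tensor $\Xi$ of order $c$, except that $\Xi_{0,\dots,0}=1$. Its equations are
$$(L_{e_1}\otimes\dots\otimes L_{e_c})(\Xi)=0\qquad\text{for all }e_1,\dots,e_c.$$
Each has between 1 and $\nu=4^c$ variables.

**Fact 3.** *The $c$-th power of an $\eta$-satisfiable system is $\eta^c$-satisfiable. That of a $1/5$-far system is $5^{-c}$-far.*

*Proof.* For the first claim, take $\Xi=\xi^{(1)}\otimes\dots\otimes\xi^{(c)}$ with independent factors. An equation fails only if $L_{e_i}(\xi^{(i)})=1$ for every $i$.

For the second, the vector $(\Xi_{v,0,\dots,0})_v$ is an assignment to the original system. So $L_{e_1}$ takes the value 1 on it for at least a fifth of the $e_1$. For each of these, contracting $\Xi$ with $L_{e_1}$ gives a tensor of order $c-1$ whose entry at $(0,\dots,0)$ is 1. Conclude by induction. □

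From now on, "equation" and "assignment" refer to the power. Pad each equation with zero coefficients so that it lists exactly $\nu$ distinct variables. Consider the game in which the first prover must satisfy a random equation, and the second must give the same value to a random variable of that equation. If the formula is unsatisfiable, this game has value at most $1-5^{-c}/\nu=1-20^{-c}$. By (R2), its $t$-fold repetition then has value
$$\omega\le2^{-\alpha t/400^c}.\tag{3}$$

In the repeated game, $U$ is a $t$-tuple of equations and $V$ a $t$-tuple of variables. An answer to $U$ is a vector $\sigma\in\mathbb F_2^{\nu t}$ satisfying the $t$ equations, which we write $M_U\sigma=b_U$. The projection is a $t\times\nu t$ matrix $P_{U,V}$ that selects coordinates.

**Step 3: a test that survives erasures.** A *point* is a pair $z=(U,X)$ with $X\in\mathbb F_2^{h\times\nu t}$. Points will receive values in $\mathbb F_2^h$.

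To draw a *test*, draw $(U,V)$ as in the repeated game, and draw $U'$ independently from the distribution of $U$ given $V$. Then draw uniform matrices $X,X'\in\mathbb F_2^{h\times\nu t}$ and $Y,R,R'\in\mathbb F_2^{h\times t}$. The test involves the four points
$$(U,X),\quad(U,\,X+YP_{U,V}+RM_U),\quad(U',X'),\quad(U',\,X'+YP_{U',V}+R'M_{U'}).$$
It is passed if their values sum to $Rb_U+R'b_{U'}$. A point that occurs more than once takes a single value.

An assignment $\xi$ gives the point $(U,X)$ the value $X\xi_U$, where $\xi_U$ lists the values of the variables of $U$. These values pass the test whenever $\xi$ satisfies all equations of $U$ and $U'$.

**Fact 4.** *Let $S$ contain a fraction at least $\delta$ of the points, and give each $z\in S$ a list $\Lambda_z\subseteq\mathbb F_2^h$ of at most $L$ values, where $L\ge1$. Suppose that $2^h\ge2L^4$ and $\delta^4>2L^4\omega$. Then some test has all its points in $S$ and is passed by no choice of values from their lists.*

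*Proof.* Enlarging the lists if necessary, we may assume that none is empty. Suppose the conclusion false, and let $q_0$ be the probability that a random test lies in $S$. Choose each $\psi(z)\in\Lambda_z$ independently and uniformly. Every test lying in $S$ is then passed with probability at least $L^{-4}$. So we can fix $\psi$ such that a random test lies in $S$ and is passed with probability at least $q_0/L^4$.

For $\lambda\in\mathbb F_2^h$, let $g^\lambda_U(X)=(-1)^{\lambda\cdot\psi(U,X)}$ if $(U,X)\in S$, and $g_U^\lambda(X)=0$ otherwise. Let $q_\lambda$ be the expectation of $(-1)^{\lambda\cdot(Rb_U+R'b_{U'})}$ times the product of $g^\lambda$ over the four points. For $\lambda=0$ this agrees with the definition of $q_0$. Expanding the indicator of success in characters gives
$$q_0/L^4\le2^{-h}\sum_\lambda q_\lambda.\tag{4}$$

Expand each $g_U^\lambda$ in Fourier series, with coefficients indexed by matrices $\Gamma\in\mathbb F_2^{h\times\nu t}$. For every matrix $D$,
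$$\mathbf E_X\big[g_U^\lambda(X)g_U^\lambda(X+D)\big]=\sum_\Gamma\widehat{g_U^\lambda}(\Gamma)^2(-1)^{\langle\Gamma,D\rangle}.$$
Averaging over $R$, $R'$ and $Y$, we obtain
$$q_\lambda=\mathbf E_{U,V,U'}\sum_{\Gamma,\Gamma'}\widehat{g_U^\lambda}(\Gamma)^2\,\widehat{g_{U'}^\lambda}(\Gamma')^2,$$
where the sum runs over the pairs that satisfy
$$\Gamma M_U^{\top}=\lambda b_U^{\top},\qquad\Gamma'M_{U'}^{\top}=\lambda b_{U'}^{\top},\qquad\Gamma P_{U,V}^{\top}=\Gamma'P_{U',V}^{\top}.\tag{5}$$

For $\lambda=0$, keep only the term $\Gamma=\Gamma'=0$. Let $\delta_U$ be the density of $S$ among the points $(U,\cdot)$. By convexity,
$$q_0\ge\mathbf E_V\big(\mathbf E[\delta_U^2\mid V]\big)^2\ge\delta^4.$$

For $\lambda\ne0$, fix $i$ with $\lambda_i=1$ and consider the following strategy. The first prover draws $\Gamma$ with probability $\widehat{g_U^\lambda}(\Gamma)^2$ and answers its $i$-th row, if that row is a valid answer. The second draws $U'$ given $V$, draws $\Gamma'$ in the same way, and answers the projection of its $i$-th row. By Parseval's identity these probabilities sum to at most 1; in all remaining cases the provers answer arbitrarily. They win whenever (5) holds, so $q_\lambda\le\omega$.

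Now (4) gives $q_0/L^4\le q_0/(2L^4)+\omega$. Hence $\delta^4\le2L^4\omega$, a contradiction. □

**Step 4: the hypergraph.** Let $Q\le2^h$ be a power of two, and let $r$ be even with $4\le r\le2^h$. Let $\mathcal F$ be a family of $2^{hr}$ functions $\mathbb F_2^h\to[Q]$ whose values are uniform and $r$-wise independent. One can take the polynomials of degree less than $r$ over $\mathbb F_{2^h}$, followed by a balanced map onto $[Q]$. For $F\subseteq\mathcal F$, put
$$\Lambda(F)=\big\{y\in\mathbb F_2^h:\ \{f(y):f\in F\}\ne[Q]\big\}.$$

The vertices of $H$ are the pairs $(z,f)$, where $z$ is a point and $f\in\mathcal F$. To form an edge, take a test and, for each of its points $z$, a set $F_z\subseteq\mathcal F$ with $1\le|F_z|\le3Qh$. If no choice of values from the lists $\Lambda(F_z)$ passes the test, then $\bigcup_z\{z\}\times F_z$ is an edge. Edges have size at most $12Qh$.

**Fact 5.** *If the formula is satisfiable, there is a distribution on covers of $H$ under which each vertex has probability at most $1/Q+t\eta^c$.*

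*Proof.* Draw $\xi$ from the distribution of Fact 3, and an independent uniform $\kappa\in[Q]$. Put the vertex $((U,X),f)$ in $T$ if $\xi$ fails an equation of $U$, or if $f(X\xi_U)=\kappa$. The probability bound is immediate.

Consider an edge and its test. The edge has vertices above both $U$ and $U'$, so it meets $T$ if $\xi$ fails an equation of either. Otherwise the values $y_z$ given by $\xi$ pass the test, so $y_z\notin\Lambda(F_z)$ for one of its points $z$. Then $f(y_z)=\kappa$ for some $f\in F_z$, and $(z,f)\in T$. □

**Fact 6.** *Let $L=32rQ$. If $2^h\ge2L^4$ and $\omega\le2^{-4r-h}$, then every independent set of $H$ has density at most $2^{4-r}$.*

*Proof.* Let $\delta=2^{3-r}$, and let $I$ be a set of vertices of density greater than $2\delta$. Let $S$ be the set of points $z$ for which $I_z=\{f:(z,f)\in I\}$ has density at least $\delta$ in $\mathcal F$. Then $S$ has density at least $\delta$.

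For $z\in S$ we build $F_z\subseteq I_z$ greedily. Let $B$ be the set of pairs $(y,\kappa)\in\mathbb F_2^h\times[Q]$ such that no function chosen so far maps $y$ to $\kappa$. Suppose $|B|\ge L$, as is the case initially. For uniform $f\in\mathcal F$, the number of $y$ with $(y,f(y))\in B$ is a sum of $r$-wise independent indicators with mean $m=|B|/Q\ge32r$. By (R4), it is at most $m/2$ with probability at most
$$8\Big(\frac{4r}m+\frac{4r^2}{m^2}\Big)^{r/2}<8\cdot2^{-r}=\delta.$$
So some $f\in I_z$ removes a fraction at least $1/(2Q)$ of $B$, and we add it to $F_z$. We stop when $|B|<L$. Initially $|B|\le2^{2h}<e^{3h/2}$, so this takes at most $3Qh$ steps. At the end, $|\Lambda(F_z)|\le|B|<L$.

Since $\delta^4>2^{-4r}\ge2^h\omega\ge2L^4\omega$, Fact 4 applies to the lists $\Lambda(F_z)$. The test it provides defines an edge contained in $I$. □

It remains to set the parameters. Let $\ell=\lceil\log N\rceil$ and $C=\lceil5/\gamma\rceil$, and put
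$$\log n=\ell^{C+4},\qquad r=2\ell^C,\qquad h=\big\lceil\log\big(2(32rs)^4\big)\big\rceil,$$
$$\eta=20^{-\lceil(a+1)(C+4)\rceil},\qquad c=\lceil\log_{20}\ell\rceil,\qquad t=\big\lceil(4r+h)400^c/\alpha\big\rceil.$$
Here $\eta$ is a constant and $h=O(\log\log n)$. Let $Q$ be the largest power of two not exceeding $s/(12h)$; it exists for large $N$. Edges then have size at most $s$. Also $2^h\ge2L^4$, which implies $Q,r\le2^h$.

We have $t=O(\ell^{C+2})$ and $\nu=O(\ell)$, and the system of Step 1 has $2^{O(\ell)}$ equations. The logarithm of the number of vertices is therefore
$$t\big(O(c\ell)+h\nu\big)+hr=O(\ell^{C+3}\log\ell)\le\log n.$$
The edges can be listed in time $n^{O(s)}$, which is quasi-polynomial in $N$.

Suppose the formula is satisfiable. Since $\eta^c\le\log^{-(a+1)}n$ and $t\le\log n$, we have $t\eta^c\le1/s$. The bound of Fact 5 is thus at most $(24h+1)/s=O(\log\log n)/s$.

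Suppose it is not. By (3), $\omega\le2^{-4r-h}$, so Fact 6 applies. Finally $\log^{1-\gamma}n\le\ell^{C-1}\le r-4$. This proves Theorem 3. □

We turn to Theorem 2. Decreasing $\varepsilon$ only strengthens it, so assume $\varepsilon\le1$ and let $\gamma=\varepsilon/3$. Apply Theorem 3 with edge size $\lfloor s/2\rfloor$, and let $\zeta=O(\log\log n)/s$ be the probability bound it gives. Put
$$J=\lceil(j+1)\log^\gamma n\rceil.$$
For large $n$ we have $J\le3j\log^\gamma n\le s/2$.

Take one predicate for each vertex of $H$, and complete their number to $n$ with predicates that no example omits. Let $W$ be the number of $J$-tuples of vertices. The sample is as follows.

- For each $J$-tuple $A$ of vertices, a positive example of weight 1 omits the entries of $A$.
- For each such $A$ and each edge $E$, a negative example of weight $W$ omits the entries of $A$ together with $E$.

Each negative example omits at most $s$ predicates. The sample has quasi-polynomial size, even if each negative example is replaced by $W$ copies of unit weight.

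**Proposition 3.** *If the formula is satisfiable, then $c_k\le(J\zeta)^kW$.*

*Proof.* Draw $k$ covers independently and use them as clauses. Each meets every edge, so no negative example is covered. A fixed tuple $A$ meets one random cover with probability at most $J\zeta$. It therefore meets all $k$ with probability at most $(J\zeta)^k$, and this bounds the expected cost. □

**Proposition 4.** *If the formula is unsatisfiable, every program of at most $n^j$ clauses has cost at least $W/2$, even if negated body literals are allowed.*

*Proof.* We may assume that no negative example is covered. Take a clause that covers the positive example of some tuple $A$, and let $T$ be its set of unnegated predicates. Its negated predicates all occur in $A$, and $T$ avoids $A$. The clause would therefore cover the negative example of $(A,E)$ if $T$ avoided $E$. So $T$ meets every edge of $H$.

The vertices outside $T$ thus form an independent set. By Theorem 3, the clause covers at most
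$$2^{-J\log^{1-\gamma}n}\,W\le n^{-(j+1)}W$$
positive examples. The whole program covers at most $W/n\le W/2$ of them. □

Suppose now that an algorithm achieves the ratio of Theorem 2. On a satisfiable formula, it returns a program of cost at most
$$\Big(\frac{s\,J\zeta}{j\log^{3\gamma}n}\Big)^kW=\Big(\frac{O(\log\log n)}{\log^{2\gamma}n}\Big)^kW<\frac W4$$
for large $n$. On an unsatisfiable formula, the cost is at least $W/2$. Quasi-polynomials are closed under composition, so evaluating the returned program decides 3-SAT in quasi-polynomial time. Theorem 2 follows. □

## 5 Consequences on learnability

Theorems 1 and 2 together fix the exponent of the best ratio.

**Corollary 1.** *Let $0\le d\le b<a$ and $0<\varepsilon<a-b$ be constants. Put $k=\lceil\log^dn\rceil$, $j=\lceil\log^bn\rceil$ and $s=\lceil\log^an\rceil$. For large $n$, the problem $Opt(\text{Weighted-Approx}(k,n^j,s))$ is approximable in quasi-polynomial time to within $(\log n)^{(a-b+\varepsilon)k}$. If $NP\not\subseteq QP$, it is not approximable in quasi-polynomial time to within $(\log n)^{(a-b-\varepsilon)k}$.*

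*Proof.* Apply Theorem 1, and Theorem 2 with $\varepsilon/2$. □

The two settings of [16] can now be revisited. The hardness statements below assume $NP\not\subseteq QP$.

- For constant $k$ and $s=\lceil\log^an\rceil$, the ratio $(1+k/s)s^k/k!$ is achievable in polynomial time with $2n^{k-1}$ clauses. No polynomial number of clauses brings it down to $s^{(1-\varepsilon)k}$.
- For $k=\lceil\log^{d+2}n\rceil$ and $s=\lceil\log^{d+4}n\rceil$, the ratio $2^k\ge n^{\log^{d+1}n}$ is out of reach even with $n^k$ clauses. The second theorem of [16] concerns the ratio $n^{\log^dn}$ with $k$ clauses.

The exponential growth stops once the learner has enough clauses. For $k\le s$ and $j=\lceil s\ln2k\rceil$, we have $p(j,k)\ge1-ke^{-j/s}\ge1/2$, and Theorem 1 gives the ratio $O(\log2k)$.

Both theorems carry over to learning from random examples, for distributions whose negative examples omit at most $s$ predicates. Let $\rho$ be the ratio of Theorem 1, and let $\mathrm{opt}_k$ be the least error rate of $k$ clauses. There are $2^{O(n^j)}$ programs of at most $2n^{j-1}$ clauses. By Hoeffding's inequality, $O(n^j\rho^2/\beta^2)$ examples suffice to reach the error rate $\rho\cdot\mathrm{opt}_k+\beta$ with probability $2/3$.

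Conversely, suppose a learner gives this guarantee with the parameters and ratio of Theorem 2, in time quasi-polynomial in $n$ and $1/\beta$. Run it on the weighted sample of Section 4, with $\beta$ equal to $W/4$ divided by the total weight. This decides 3-SAT in randomized quasi-polynomial time.

All the clauses we construct have a single variable, which occurs in the head. The results therefore hold for the determinate and local classes considered in [16].

Two questions remain open. One is whether the factor $\log^\varepsilon n$ can be removed from Theorem 2. The other is whether the ratio of Theorem 1 is close to optimal for constant $s$, a case that our lower bound does not cover.
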